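\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tail}[1]{\ensuremath{(\mathrm{T}_{#1})}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Higher-Order Fisher Information and Exact Tail
Conditions for the Leakage of a Protected Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secret leaks through a scalar variable $Z$, balanced at all orders below $K$, in independent additive noise $\sigma W$. For every $K$ and every noise law, we show that $\sigma^{2K}$ times the mutual information tends to an explicit multiple of the order-$K$ Fisher information of $W$, finite or not, provided that $\PP(|Z|>t)=o(t^{-2K}/\log t)$ and, if $K\le2$, that the conditional mean of $|Z|$ is bounded. This tail condition is necessary for the formula to hold for all such secrets and all noises. We also find the exact condition for finite secrets, for Gaussian noise, and for both together.
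\end{abstract}

\section{Introduction}

An attacker wants to learn a secret $X$ from a physical measurement of a device. The device handles a real-valued \emph{sensitive variable} $Z$, which depends on $X$ and on random masks, and the attacker records
\begin{equation}
Y=Z+\sigma W,
\end{equation}
where the real-valued noise $W$ is independent of $(X,Z)$. The designer needs to know how fast the leakage $I(X;Y)$, measured in nats, vanishes as $\sigma\to\infty$.

Masking removes the secret from the low-order moments of $Z$. Let $K\ge1$ and $\E|Z|^K<\infty$. We call $X$ a \emph{secret of order $K$} if
\begin{gather}
\E(Z^k|X)=\E(Z^k)\quad\text{a.s.}\qquad(0\le k<K),\label{eq-hci}\\
V_K=\Var\bigl(\E(Z^K|X)\bigr)>0,
\end{gather}
and $\E(|Z|\mid X)$ is a.s.\ bounded. The last requirement is automatic when $K\ge3$, by~\eqref{eq-hci}, and when $X$ is \emph{finite}, that is, takes finitely many values. The integer $K$ is the high-order correlation immunity of Carlet et al.~\cite{carlet}, who stated that $I(X;Y)=O(\sigma^{-2K})$ for standard Gaussian $W$. For the same noise and $3\le K\le6$, Rioul, Cheng and Guilley~\cite[Thm.~1]{rcg} gave the equivalent
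\begin{equation}\label{eq-rcg}
I(X;Y)\sim\frac{V_K}{2\cdot K!\,(\sigma^2+\Var Z)^K}.
\end{equation}

Two results outside the side-channel literature go further. Chen and Niles-Weed~\cite[Thm.~2.5]{cnw} found the equivalent of the divergence between Gaussian smoothings of two sub-Gaussian laws. This yields~\eqref{eq-rcg} for every $K$ when $X$ is finite and $Z$ is sub-Gaussian. Balanov, Bendory and Edidin~\cite[Prop.~2.5]{bbe} recently expanded the divergence in general weak-signal models, including non-Gaussian ones. They assume that the likelihood ratio to pure noise is analytic in the signal amplitude in every $L^p$, and that its reciprocal is controlled. This excludes compactly supported noise and, in Gaussian noise, any $Z$ with only finitely many moments. For $K=1$ and $X=Z$, it is classical that under regularity conditions the noise acts through its Fisher information~\cite{prelov}.

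This leaves two questions. Which noises give a leakage of order $\sigma^{-2K}$? And how heavy may the tails of $Z$ be? The first is answered by the Fisher information of order $K$ of Lions and Toscani~\cite{lions}. Following Bobkov~\cite{bobkov}, we set
\begin{equation}
J_K(W)=\int_{g>0}\frac{(g^{(K)})^2}{g}
\end{equation}
if $W$ has a $C^{K-1}$ density $g$ with $g^{(K-1)}$ locally absolutely continuous, and $J_K(W)=\infty$ otherwise. The second is answered by the conditions
\begin{equation*}
\Tail{\gamma}:\qquad \tau(t):=\PP(|Z|>t)=o\Bigl(\frac{(\log t)^\gamma}{t^{2K}}\Bigr)\quad(t\to\infty).
\end{equation*}

\begin{theorem}\label{thm-main}
Fix $K\ge1$ and the law of $Z$, with $\E|Z|^K<\infty$. Choose a class of noises and a class of secrets, and read $\gamma$ from the table:
\begin{center}\normalfont
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}\hline
 & finite $X$ & arbitrary $X$\\\hline
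$W\sim\mathcal N(0,1)$ & $\gamma=K$ & $\gamma=K-1$\\\hline
arbitrary $W$ & $\gamma=0$ & $\gamma=-1$\\\hline
\end{tabular}
\end{center}
Then the formula
\begin{equation}\label{eq-main}
\lim_{\sigma\to\infty}\sigma^{2K}I(X;Y)=\frac{V_K\,J_K(W)}{2\,(K!)^2}
\end{equation}
holds for all noises and all secrets of order $K$ in the chosen classes if and only if \Tail{\gamma} holds. In that case $V_K<\infty$, so the limit is finite exactly when $J_K(W)$ is.
\end{theorem}

For Gaussian noise $J_K=K!$, and we recover~\eqref{eq-rcg} at all orders under the weakest possible condition on the law of $Z$. Some condition is needed, although none is stated in~\cite[Thm.~1]{rcg}. The assumption $\E Z^{2K}<\infty$ covers three entries of the table, and $\E\bigl(Z^{2K}\log(2+|Z|)\bigr)<\infty$ covers all four. In particular, for bounded $Z$ such as a Hamming weight, \eqref{eq-main} holds with no assumption on the noise.

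Our approach avoids cumulants, since those of high order may not exist. We write mutual information as an integral over the observed value, find the pointwise limit of the integrand, and justify the passage to the limit. The difficulty lies where $g$ is small or vanishes. There we compare $g$ with its Taylor polynomial at every dyadic scale. Either the approximation is good, which bounds the output density from below, or the score $g^{(K)}/g$ is large, which is paid for by $J_K$.

Section~\ref{sec-density} proves these local estimates. Section~\ref{sec-mi} applies them to mutual information and constructs the secrets that show the tail conditions to be necessary. Section~\ref{sec-appl} treats Boolean masking and shows that the least value of $J_K$ at unit variance is $(\pi+o(1))^{2K}$, far below the Gaussian value $K!$. Section~\ref{sec-concl} lists what remains open.

\section{Local Expansion of the Noise Density}\label{sec-density}

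Put $\eps=1/\sigma$, so that $I(X;Y)=I(X;W+\eps Z)$. When $W$ has a density $g$, the conditional and unconditional densities of $W+\eps Z$ are
\[
p_X(y)=\E\bigl(g(y-\eps Z)\mid X\bigr),\qquad p(y)=\E p_X(y).
\]
The letters $c,C$ denote positive constants that may change from line to line. They may depend on $K$ and on the laws of $(X,Z)$ and $W$, but never on $\eps$, $y$ or the scale index $j$.

Since $V_K>0$, the variable $Z^K$ is not a.s.\ a polynomial of degree $<K$ in $Z$. Hence the support of $Z$ has more than $K$ points. Translating $Z$, or rescaling $Z$ and $\sigma$ together, affects neither our hypotheses nor~\eqref{eq-main}. We may therefore assume that $(-1,1)$ contains at least $K$ support points of $Z$, including points of both signs.

\subsection{Fisher Information of Order $K$}

We use the following facts from~\cite[Props.~3.1, 4.1, Cor.~4.2]{bobkov}. One always has $J_K>0$. If $J_K<\infty$, then $g$ is bounded, $g',\dots,g^{(K)}$ are integrable, and $g^{(K)}=0$ a.e.\ on $\{g=0\}$. In that case we write
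\[
g^{(K)}=Sg,\qquad \rho=S^2g,\qquad\textstyle\int\rho=J_K .
\]
The next lemma adapts Huber's variational description of ordinary Fisher information~\cite{huber}.

\begin{lemma}\label{lem-dual}
For any $W$,
\[
J_K(W)\le\sup_{\phi\in C_c^\infty}\bigl\{2\E\phi^{(K)}(W)-\E\phi(W)^2\bigr\}.
\]
\end{lemma}
\begin{IEEEproof}
Suppose that the supremum $J$ is finite. Optimizing over multiples of $\phi$ gives $(\E\phi^{(K)}(W))^2\le J\E\phi(W)^2$. By the Riesz representation theorem there is a function $S$ with $\E S(W)^2\le J$ and $\E\phi^{(K)}(W)=(-1)^K\E(S(W)\phi(W))$ for all $\phi$. Thus the $K$th distributional derivative of the law $P_W$ is the finite measure $SP_W$. It follows that $P_W$ has a density $g$, and then that $g^{(K)}=Sg\in L^1$. So $g$ has the required regularity and $J_K=\E S(W)^2\le J$.
\end{IEEEproof}

\subsection{Taylor Expansion on Dyadic Cells}

In the rest of this section $J_K<\infty$. Write
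\[
g(y-u)=P_y(u)+R_y(u),\quad P_y(u)=\sum_{k<K}\frac{g^{(k)}(y)}{k!}(-u)^k .
\]
For $j\ge0$ let $\ell_j=2^j\eps$. The \emph{cells} of level $j$ are the intervals $Q=[i\ell_j,(i+1)\ell_j)$, $i\in\mathbb Z$, and $3Q$ is the closed concentric interval of length $3\ell_j$. For $y\in Q$ set
\[
m_j(y)=\max_{3Q}g,\qquad r_j(y)=(3\ell_j)^{K-1}\int_{3Q}|g^{(K)}|.
\]
Both are constant on $Q$. Taylor's formula, the nesting of the cells and the Cauchy--Schwarz inequality give, respectively,
\begin{gather}
|R_y(u)|\le r_j(y)\quad\text{if }y-u\in3Q,\label{eq-taylor}\\
r_0\le2^{-(K-1)j}r_j,\label{eq-nest}\\
r_j^2\le(3\ell_j)^{2K-1}m_j\int_{3Q}\rho.\label{eq-cs}
\end{gather}
Note that~\eqref{eq-taylor} applies whenever $|u|\le\ell_j$.

Call $Q$ \emph{regular} if $r_j<\theta m_j$ on $Q$, and \emph{singular} otherwise. The constant $\theta$ is fixed by the next lemma. Let $n=1$ if $K\le2$, and let $n$ be the largest even integer below $K$ if $K\ge3$.

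\begin{lemma}[Output Density]\label{lem-regular}
If $\theta\in(0,\frac12)$ is small enough, depending only on $K$ and the law of $Z$, then on every regular cell $Q$ of level $j$,
\begin{equation}\label{eq-plower}
p\ge c\,2^{-nj}m_j,\qquad
\int_Q\frac{dy}{p(y)}\le C\,2^{(n-1/K)j}\frac{\ell_j}{m_j}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The map $P\mapsto\E(|P(Z)|\ind_{|Z|\le1})$ is a norm on polynomials of degree $<K$. For $|Z|\le1$ we have $|P_y(\eps Z)|\le g(y-\eps Z)+r_0(y)$. Equivalence of norms gives
\begin{equation}\label{eq-coef}
\eps^k|g^{(k)}(y)|\le C\bigl(p(y)+r_0(y)\bigr)\qquad(0\le k<K).
\end{equation}
Let $y\in Q$ and $|u|\le\ell_j$. Since $g(y+u)\ge0$,
\[
g(y-u)\le P_y(u)+P_y(-u)+2r_j .
\]
Only even powers $u^k$ remain on the right, and these satisfy $k\le\min(n,K-1)$. By~\eqref{eq-coef} and~\eqref{eq-nest}, $g(y-u)\le C(2^{nj}p(y)+r_j)$. By~\eqref{eq-taylor} a bound of the same form holds for $|P_y(u)|$ on $|u|\le\ell_j$, hence on $|u|\le2\ell_j$ by equivalence of norms. Using~\eqref{eq-taylor} again,
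\[
m_j\le C\bigl(2^{nj}p(y)+r_j\bigr).
\]
The constants so far do not depend on $\theta$, so the first inequality in~\eqref{eq-plower} follows for small $\theta$.

For the second we use the standard interpolation proof of sublevel set estimates (see, e.g.,~\cite{ccw}). Put $\lambda=2^{-j/K}$, $c_1=\bigl(2K(6K)^{K-1}\bigr)^{-1}$ and
\[
\Omega=\{y\in Q: g(y)\le c_1\lambda^{K-1}m_j\}.
\]
We claim that $\Omega$ has measure at most $\lambda\ell_j$. If not, it contains $K$ points at mutual distances at least $\lambda\ell_j/(2K)$. Let $\Pi$ be the polynomial of degree $<K$ that agrees with $g$ at these points. Lagrange's formula gives, on $3Q$,
\[
|\Pi|\le K(6K/\lambda)^{K-1}c_1\lambda^{K-1}m_j=m_j/2 .
\]
By Rolle's theorem each derivative of $g-\Pi$ of order $0,\dots,K-1$ has a zero in $3Q$. Integrating $K$ times gives $|g-\Pi|\le r_j<m_j/2$ on $3Q$. This contradicts the definition of $m_j$ and proves the claim.

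On $Q\setminus\Omega$, \eqref{eq-coef} with $k=0$ gives $C(p+r_0)\ge c_1\lambda^{K-1}m_j$, while $r_0\le\theta\lambda^{K-1}m_j$ by~\eqref{eq-nest}. For small $\theta$ we get
\[
p\ge c\,2^{-(1-1/K)j}m_j\ge c\,2^{-(n-1/K)j}m_j\quad\text{on }Q\setminus\Omega .
\]
Integrate $1/p$ using this bound on $Q\setminus\Omega$ and the first bound in~\eqref{eq-plower} on $\Omega$.
\end{IEEEproof}

\subsection{Remainder Estimates}

Split $r_j=r_j'+r_j''$, where $r_j'$ is carried by the regular cells and $r_j''$ by the singular cells. We read $(r_j')^2/p$ as $0$ on singular cells. Let $\rho_j(y)$ be the average of $\rho$ over $[y-2\ell_j,y+2\ell_j]$. For fixed $j$, $\rho_j\to\rho$ in $L^1$ as $\eps\to0$.

\begin{lemma}\label{lem-rem}
For all $\eps>0$ and $j\ge0$,
\begin{gather}
(r_j')^2/p+r_j''\le C\,2^{nj}\ell_j^{2K}\rho_j,\label{eq-r1}\\
\int (r_j')^2/p\le C\,2^{(n-1/K)j}\ell_j^{2K}.\label{eq-r2}
\end{gather}
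Moreover,
\begin{equation}\label{eq-r3}
\sum_{j\ge0}\ell_j^{-2K}\int r_j''\le C.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For~\eqref{eq-r1}, insert in~\eqref{eq-cs} the bound $m_j\le C2^{nj}p$ on regular cells and $m_j\le r_j/\theta$ on singular cells. On a regular cell, \eqref{eq-cs} and~\eqref{eq-plower} also give
\[
\int_Q r_j^2/p\le C\,2^{(n-1/K)j}\ell_j^{2K}\int_{3Q}\rho .
\]
Almost every point lies in three of the intervals $3Q$ of level $j$, so summing over $Q$ proves~\eqref{eq-r2}.

Now let $Q$ be singular and $s_j=\frac\theta2(3\ell_j)^{-K}$. The set $\{|S|\le s_j\}$ contributes at most $(3\ell_j)^Ks_jm_j=\theta m_j/2\le r_j/2$ to $r_j$. Hence
\[
r_j\le2(3\ell_j)^{K-1}\int_{3Q}|S|\,g\,\ind_{|S|>s_j}.
\]
Multiplying by $\ell_j^{1-2K}$ and summing over singular cells,
\[
\ell_j^{-2K}\int r_j''\le C\int s_j\ind_{s_j<|S|}\,|S|\,g .
\]
The sequence $s_j$ is geometric with ratio $2^{-K}$, so $\sum_js_j\ind_{s_j<|S|}\le2|S|$. The sum in~\eqref{eq-r3} is thus at most $CJ_K$.
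\end{IEEEproof}

\begin{remark}
In~\eqref{eq-r3} all scales together cost a single multiple of $J_K$. This is why a tail condition suffices below, where~\eqref{eq-r1} alone would call for a moment condition.
\end{remark}

\section{High-Noise Expansion of Mutual Information}\label{sec-mi}

\subsection{Lower Bound}

\begin{lemma}\label{lem-lower}
For every secret of order $K$ and every noise,
\[
\liminf_{\eps\to0}\eps^{-2K}I(X;Y)\ge\frac{V_KJ_K(W)}{2\,(K!)^2}.
\]
\end{lemma}
\begin{IEEEproof}
Let $X'$ be a copy of $X$ independent of $(X,Z,W)$. For bounded $F$, the Donsker--Varadhan inequality and $\log v\le v-1$ give
\[
I(X;Y)\ge\E F(X,W+\eps Z)-\E\bigl(e^{F(X',W+\eps Z)}-1\bigr).
\]
Take a bounded function $a$ with $\E a(X)=0$, $\E a(X)^2=1$ and $b:=\E(a(X)Z^K)/K!\ne0$. Let $F(x,y)=\eps^Kb\,a(x)\phi(y)$ with $\phi\in C_c^\infty$. Expand $\phi(W+\eps Z)$ to order $K$ around $W$. By~\eqref{eq-hci}, $\E(a(X)Z^k)=0$ for $k<K$. By dominated convergence, the first expectation is therefore $\eps^{2K}b^2(\E\phi^{(K)}(W)+o(1))$. The second is $\frac12\eps^{2K}b^2(\E\phi(W)^2+o(1))$. By Lemma~\ref{lem-dual} the lower limit is at least $b^2J_K/2$. The supremum of $b^2$ over $a$ is $V_K/(K!)^2$.
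\end{IEEEproof}

\subsection{Pointwise Expansion}

For a bounded random variable $U\ge0$ let $\Ent U=\E(U\log U)-\E U\log\E U$. This functional is subadditive, and it does not increase when $U$ is replaced by a conditional expectation. With $\Lambda(s)=(1+s)\log(1+s)-s$, we have for every $a>0$
\begin{equation}\label{eq-ent}
\Ent U\le a\E\Lambda(U/a-1),
\end{equation}
with equality at $a=\E U$. For $s\ge-1$,
\begin{equation}\label{eq-Lambda}
0\le\Lambda(s)\le\min\bigl(s^2,\;2|s|\log(1+|s|)\bigr).
\end{equation}
In particular $\Ent U\le\Var U/\E U$. By Tonelli's theorem,
\[
\eps^{-2K}I(X;Y)=\int f_\eps,\qquad f_\eps(y):=\eps^{-2K}\Ent p_X(y).
\]

Let $A_0=\{|Z|\le1\}$, $A_j=\{2^{j-1}<|Z|\le2^j\}$ for $j\ge1$, and $q_j=\PP(A_j|X)$. By the choice of $n$, $\E(|Z|^n\mid X)$ is bounded, so $q_j\le C2^{-nj}$. Under \Tail{\gamma}, for any $\gamma$, it follows that
\begin{equation}\label{eq-q}
\|q_j\|_2^2\le C2^{-nj}\E q_j\le C(j+1)^\gamma\,2^{-(2K+n)j}.
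\end{equation}
Since $n\ge1$, the series $\sum_j2^{(K+1/4)j}\|q_j\|_2$ converges. Hence
\begin{equation}\label{eq-L2}
\E\bigl(|Z|^{K+1/4}\mid X\bigr)\in L^2,\quad\text{and so }V_K<\infty .
\end{equation}

\begin{lemma}\label{lem-reduce}
Assume $J_K<\infty$ and \Tail{\gamma} for some $\gamma$. Then~\eqref{eq-main} holds provided that
\begin{equation}\label{eq-ui}
\inf_{B>0}\;\limsup_{\eps\to0}\int(f_\eps-B\rho)_+=0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq-hci}, $\E(P_y(\eps Z)|X)$ does not depend on $X$, so
\begin{equation}\label{eq-diff}
p_X(y)-p(y)=\E(R_y(\eps Z)|X)-\E R_y(\eps Z).
\end{equation}
Fix $y$ such that $g(y)>0$ and $g^{(K-1)}$ is differentiable at $y$. Then $R_y(u)/(-u)^K\to g^{(K)}(y)/K!$ as $u\to0$. This ratio is bounded over all $u\neq0$ because $g$ is bounded. Therefore, almost surely,
\[
\frac{p_X(y)-p(y)}{(-\eps)^K}\to\frac{g^{(K)}(y)}{K!}\bigl(\E(Z^K|X)-\E Z^K\bigr).
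\]
The left side is dominated by a multiple of $1+\E(|Z|^K\mid X)$, which is in $L^2$ by~\eqref{eq-L2}. Also $p(y)\to g(y)$. Since $\Lambda(s)\sim s^2/2$ at $0$ and $\Lambda(s)\le s^2$, dominated convergence gives
\[
f_\eps(y)\to\frac{V_K\,\rho(y)}{2\,(K!)^2}.
\]
Now write $f_\eps=\min(f_\eps,B\rho)+(f_\eps-B\rho)_+$. The first term vanishes where $g=0$ and is dominated by $B\rho$. So the limit of its integral is at most the right side of~\eqref{eq-main}. Conclude with~\eqref{eq-ui} and Lemma~\ref{lem-lower}.
\end{IEEEproof}

\subsection{Upper Bound for Arbitrary Noise}

\begin{lemma}\label{lem-any}
Let $J_K<\infty$. Then~\eqref{eq-ui} holds under \Tail{-1}, and under \Tail{0} if $X$ is finite.
\end{lemma}
\begin{IEEEproof}
Put $w_j=q_j+\E q_j+2^{-3Kj}$. Then $\sum_jw_j\le4$, and~\eqref{eq-q} gives
\begin{equation}\label{eq-w}
\|w_j\|_2\le C\,2^{-(K+n/2)j}.
\end{equation}
Let $\beta_j=\E w_j$ in the finite case and $\beta_j=(j+1)\E w_j$ in the general case. Either way, the tail hypothesis gives $2^{2Kj}\beta_j\to0$. We first show that at every $y$,
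\begin{equation}\label{eq-key}
\Ent p_X\le C\Bigl(\sum_j\|w_j\|_2\frac{r_j'}{\sqrt p}\Bigr)^2+C\sum_j\beta_jr_j''.
\end{equation}
We may assume $p(y)>0$, since otherwise the left side is zero. Let $D'=\sum_jw_jr_j'$ and $D''=\sum_jw_jr_j''$. By Minkowski's inequality, $\E\bigl((D')^2\bigr)/p$ is at most the square in~\eqref{eq-key}. By~\eqref{eq-diff} and~\eqref{eq-taylor},
\begin{equation}\label{eq-dev}
|p_X-p|\le\sum_j(q_j+\E q_j)\,r_j\le D'+D''.
\end{equation}

If $X$ is finite, then also $|p_X-p|\le Cp$. Distinguishing the cases $D''\le D'$ and $D''>D'$, we obtain $(p_X-p)^2/p\le4(D')^2/p+CD''$. Taking expectations proves~\eqref{eq-key}.

In the general case we move the reference point in~\eqref{eq-ent} to
\[
a=p+\sum_j2^{-3Kj}r_j'',
\]
which is finite because $r_j\le C\ell_j^{K-1}$. The first inequality in~\eqref{eq-dev} still gives $|p_X-a|\le D'+D''$. The function $\psi(v)=v\log(1+v/a)$ is convex and increasing on $[0,\infty)$. It satisfies $\psi(0)=0$, $\psi(v)\le v^2/p$, and $\psi(sv)\le s^2\psi(v)$ for $s\ge1$. Thus~\eqref{eq-ent} and~\eqref{eq-Lambda} give
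\[
\Ent p_X\le2\E\psi(D'+D'')\le\frac{4\E\bigl((D')^2\bigr)}{p}+4\E\psi(D'').
\]
Apply Jensen's inequality with weights $w_j/4$, and use $r_j''\le2^{3Kj}a$:
\[
\psi(D'')\le4\sum_jw_j\psi(r_j'')\le4\sum_jw_jr_j''\log(1+2^{3Kj}).
\]
This proves~\eqref{eq-key} in general.

Fix $L$ and split both sums in~\eqref{eq-key} into $j\le L$ and $j>L$. Using~\eqref{eq-r1} for $j\le L$, we get
\[
f_\eps\le B_L\,\frac{\rho_0+\dots+\rho_L}{L+1}+e_{L,\eps},
\]
where $B_L$ does not depend on $\eps$ and $e_{L,\eps}\ge0$ collects the terms $j>L$. The first term tends to $B_L\rho$ in $L^1$. For the second, Minkowski's inequality with~\eqref{eq-r2} and~\eqref{eq-w} bounds the regular part, and~\eqref{eq-r3} bounds the singular part:
\[
\int e_{L,\eps}\le C\Bigl(\sum_{j>L}2^{-j/(2K)}\Bigr)^2+C\sup_{j>L}2^{2Kj}\beta_j .
\]
Here $C$ depends on neither $\eps$ nor $L$. Letting $L\to\infty$ proves~\eqref{eq-ui}.
\end{IEEEproof}

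\subsection{Upper Bound for Gaussian Noise}

Gaussian noise hides rare values of $Z$ up to size $\sigma\sqrt{\log\sigma}$ rather than $\sigma$. We truncate at that level and apply the usual Hermite expansion of Gaussian mixtures (see, e.g.,~\cite{wuyang,cnw}). The Hermite polynomials $H_k$ satisfy $\int gH_kH_l=k!\,\delta_{kl}$, and here $\rho=H_K^2g$.

\begin{lemma}\label{lem-gauss}
Let $W\sim\mathcal N(0,1)$. Then~\eqref{eq-ui} holds under \Tail{K-1}, and under \Tail{K} if $X$ is finite.
\end{lemma}
\begin{IEEEproof}
Let $T=\frac\sigma2\sqrt{\log\sigma}$, with $\sigma$ so large that $T\ge\sigma\ge1$. Write $p_X=u_X+v_X$, where
\[
u_X(y)=\E\bigl(g(y-\eps Z)\ind_{|Z|\le T}\mid X\bigr).
\]
Then $\Ent p_X\le\Ent u_X+\Ent v_X$.

We have $g(y-\eps z)=g(y)e^{\eps zy-\eps^2z^2/2}$, and $Z$ gives positive mass to both $[-1,0]$ and $[0,1]$. Hence $\E u_X\ge cg$ and $\Ent u_X\le C\Var(u_X)/g$. The generating function of the $H_k$ gives
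\[
u_X=g\sum_{k\ge0}\frac{\eps^kM_k}{k!}H_k,\qquad M_k=\E(Z^k\ind_{|Z|\le T}\mid X).
\]
For $k>K$, $|Z|^k\ind_{|Z|\le T}\le T^{k-K-1/4}|Z|^{K+1/4}$. For $k<K$ the same bound holds for $|Z|^k\ind_{|Z|>T}$, and $M_k=\E Z^k-\E(Z^k\ind_{|Z|>T}\mid X)$ by~\eqref{eq-hci}. So~\eqref{eq-L2} yields $\Var M_k\le CT^{2k-2K-1/2}$ for all $k\ne K$, with $C$ independent of $k$. It also yields $\Var M_K\le C$. Let $\tilde u_X$ be $u_X$ without the term $k=K$. Then
\[
\Ent u_X\le C\eps^{2K}\rho+C\Var(\tilde u_X)/g,
\]
and by orthogonality
\begin{align*}
\int\frac{\Var\tilde u_X}{g}&=\sum_{k\ne K}\frac{\eps^{2k}\Var M_k}{k!}\\
&\le CT^{-2K-1/2}e^{\eps^2T^2}\le C\eps^{2K+1/4}.
\end{align*}

It remains to prove $\int\Ent v_X=o(\eps^{2K})$. Write $\tau=\tau(T)$, which we may assume positive. If $X$ is finite, then $v_X\le C\E v_X$. Hence $\int\Ent v_X\le C\tau$, which is $o(\eps^{2K})$ under \Tail{K}.

In general, let $h$ denote differential entropy. Removing the conditional expectation in $v_X$ gives
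\begin{align*}
\int\Ent v_X&\le\int\Ent\bigl(g(y-\eps Z)\ind_{|Z|>T}\bigr)\,dy\\
&=\tau\Bigl(\log\tfrac1\tau+h\bigl(W+\eps Z\bigm||Z|>T\bigr)-h(W)\Bigr).
\end{align*}
Given $|Z|>T$, the mean of $|W+\eps Z|$ is at most $C/\tau$. The maximum entropy bound $h(U)\le\log(2e\E|U|)$ then shows that $\int\Ent v_X\le2\tau\log(C/\tau)$. Under \Tail{K-1} we have $\tau=o(\eps^{2K}/\log\sigma)$, so this is $o(\eps^{2K})$.
\end{IEEEproof}

\subsection{Necessity of the Tail Conditions}

\begin{lemma}\label{lem-converse}
Let $W$ be standard Gaussian and $\gamma_0=K$, or let $|W|\le1$, $J_K(W)<\infty$ and $\gamma_0=0$.
\begin{itemize}
\item[(a)] If \Tail{\gamma_0} fails, then~\eqref{eq-main} fails for some binary secret of order $K$.
\item[(b)] If \Tail{\gamma_0-1} fails, then~\eqref{eq-main} fails for some discrete secret of order $K$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We let large values of $Z$ reveal the secret, and restore the balance~\eqref{eq-hci} on a bounded set.

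\emph{Construction.} Since $Z$ is unbounded, there is $t_*\ge1$ such that $(-t_*,t_*)$ contains $K+1$ support points. Inverting the Gram matrix of $1,z,\dots,z^K$ on $[-t_*,t_*]$ gives bounded functions $\chi_0,\dots,\chi_K$, zero outside this interval, with $\E(\chi_k(Z)Z^l)=\delta_{kl}$ for $0\le k,l\le K$. For a Borel set $\Gamma\subset\{|z|>t_*\}$ let
\[
\xi_\Gamma=\ind_\Gamma-\sum_{k=0}^K\E(Z^k\ind_{Z\in\Gamma})\,\chi_k .
\]
Then $\E(\xi_\Gamma(Z)Z^l)=0$ for $0\le l\le K$. On $[-t_*,t_*]$ we have $|\xi_\Gamma|\le C_0\E(|Z|^K\ind_{Z\in\Gamma})$, where $C_0=\sum_k\sup|\chi_k|$.

Take finitely or countably many disjoint such sets $\Gamma_0=\emptyset,\Gamma_1,\dots$, with union $\Gamma$. Take positive numbers $\alpha_0,\alpha_1,\dots$ of sum $1$ such that
\begin{equation}\label{eq-small}
C_0\E(|Z|^K\ind_{Z\in\Gamma_i})\le\alpha_i/4 .
\end{equation}
For small $\delta>0$ define $\PP(X=i\mid Z=z)$ to be
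\[
\xi_{\Gamma_i}(z)+\alpha_i\bigl(1-\xi_\Gamma(z)\bigr)+\delta(\ind_{i=1}-\ind_{i=0})\chi_K(z).
\]
These numbers sum to $1$. For $|z|>t_*$ they equal $\ind_{z\in\Gamma_i}+\alpha_i\ind_{z\notin\Gamma}$. For $|z|\le t_*$ the first two terms add up to at least $\alpha_i/2$. They are therefore nonnegative for small $\delta$.

By construction $\PP(X=i)=\alpha_i$, \eqref{eq-hci} holds, and $V_K=\delta^2(\alpha_0^{-1}+\alpha_1^{-1})$. By~\eqref{eq-small}, $\E(|Z|\mid X)\le t_*+\E|Z|+1/(4C_0)$. So $X$ is a secret of order $K$, and $Z\in\Gamma_i$ implies $X=i$. The right side of~\eqref{eq-main} tends to $0$ with $\delta$. It thus suffices to bound $\limsup\sigma^{2K}I(X;Y)$ from below by a positive number independent of $\delta$. No constant below depends on $\delta$.

Given a large $t$, take $\sigma=t/(4\sqrt{6K\log t})$ for Gaussian noise and $\sigma=t/4$ for bounded noise. In both cases
\begin{equation}\label{eq-sigma}
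\sigma^{2K}=\frac{c\,t^{2K}}{(\log t)^{\gamma_0}},\qquad\PP(\sigma|W|>t/4)\le2t^{-3K}.
\end{equation}
Let $G$ be the event $\{|Y|>t/2\}$.

\emph{Proof of (a).} There are $\kappa>0$ and a sequence of values $t\to\infty$ along which $\tau(t)\ge\kappa t^{-2K}(\log t)^{\gamma_0}$. Take $\alpha_0=\alpha_1=\frac12$ and $\Gamma_1=\{|z|>t_0\}$, with $t_0\ge t_*$ large enough for~\eqref{eq-small}. Then $X=0$ implies $|Z|\le t_0$. So for large $t$,
\[
\PP(G,X=0)\le2t^{-3K},\qquad\PP(G,X=1)\ge\tau(t)/2 .
\]
Along the sequence, $\PP(X=1|G)\to1$. Hence, eventually,
\[
I(X;Y)\ge\PP(G)\,D(P_{X|G}\|P_X)\ge\tau(t)/4,
\]
and~\eqref{eq-sigma} gives $\sigma^{2K}I(X;Y)\ge c\kappa$.

\emph{Proof of (b).} By (a) we may assume \Tail{\gamma_0}, so that $\E(|Z|^K\ind_{|Z|>t})\le t^{-K+o(1)}$. There are $\kappa>0$ and $t_i\uparrow\infty$ with $\tau(t_i)\ge\kappa t_i^{-2K}(\log t_i)^{\gamma_0-1}$. Passing to a subsequence, assume that $t_1$ is large, $\tau(t_{i+1})\le\tau(t_i)/2$ and $\sum_{i\ge1}t_i^{-1/2}\le\frac12$. For $i\ge1$ take
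\[
\Gamma_i=\{t_i<|z|\le t_{i+1}\},\qquad\alpha_i=t_i^{-1/2},
\]
and let $\alpha_0$ be the remaining mass. Then~\eqref{eq-small} holds. For $t=t_i$,
\begin{align*}
\mu:=\PP(G,X=i)&\ge\tau(t)/4\ge t^{-2K+o(1)},\\
\PP(G)&\le\tau(t/4)+2t^{-3K}\le t^{-2K+o(1)}.
\end{align*}
Apply data processing to the event $G\cap\{X=i\}$, and use $(1-\mu)\log(1-\mu)\ge-\mu$:
\[
I(X;Y)\ge\mu\log\frac{\mu}{e\,\alpha_i\PP(G)}\ge\Bigl(\frac18-o(1)\Bigr)\tau(t)\log t .
\]
Again~\eqref{eq-sigma} gives $\sigma^{2K}I(X;Y)\ge c\kappa$ for large $i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}]
Assume \Tail{\gamma}. Then $V_K<\infty$ by~\eqref{eq-L2}. If $J_K=\infty$, \eqref{eq-main} follows from Lemma~\ref{lem-lower}. If $J_K<\infty$, it follows from Lemma~\ref{lem-reduce}, combined with Lemma~\ref{lem-gauss} for the first row of the table and Lemma~\ref{lem-any} for the second.

If \Tail{\gamma} fails, Lemma~\ref{lem-converse} gives a counterexample in the chosen classes. For the second row, take the noise density proportional to $(1-y^2)_+^{2K}$, which has $J_K<\infty$.
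\end{IEEEproof}

\begin{remark}
If $t^{2K}\tau(t)/(\log t)^K$ is unbounded as $t\to\infty$, then in Gaussian noise the same binary secret in (a) works for every $\kappa$. Even the order of magnitude $O(\sigma^{-2K})$ of~\cite{carlet} is then lost.
\end{remark}

\begin{remark}
It is suggested in~\cite{rcg} that a cross-term between the modified moments of orders $3$, $3$ and $8$ invalidates~\eqref{eq-rcg} for $K\ge7$. The coefficient of that term is proportional to $\int gH_3^2H_8$, which is zero because $H_3^2$ has degree less than $8$. So there is no conflict with Theorem~\ref{thm-main} or with~\cite{cnw}.
\end{remark}

\section{Application to Masking and Choice of Noise}\label{sec-appl}

Let a uniform $\nu$-bit secret be split into $K$ Boolean shares, uniformly distributed subject to $X_1\oplus\dots\oplus X_K=X$. Let $Z$ be the sum of their Hamming weights. With a superscript for the bit position,
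\[
Z-\frac{K\nu}2=-\frac12\sum_{i=1}^K\sum_{l=1}^\nu(-1)^{X_i^{l}}.
\]
A product of these signs has a conditional mean that depends on $X$ only if it contains all $K$ shares of some bit. Hence~\eqref{eq-hci} holds, and
\[
\E(Z^K|X)-\E Z^K=K!\,\bigl(-\tfrac12\bigr)^K\sum_{l=1}^\nu(-1)^{X^{l}}.
\]
Thus $V_K=\nu(K!)^2/4^K$, which agrees with the values $V_2=1$ ($\nu=4$) and $V_2=2$ ($\nu=8$) tabulated in~\cite{rcg}. For every noise, Theorem~\ref{thm-main} gives
\begin{equation}\label{eq-bool}
\lim_{\sigma\to\infty}(2\sigma)^{2K}I(X;Y)=\frac\nu2\,J_K(W).
\end{equation}
Table~\ref{tab} shows that noises of equal power can give very different protection. With two shares, the Gamma noise leaks asymptotically twelve times as much as Gaussian noise. For the last density, the $\sigma^{-2K}$ law holds at every odd order and fails at every even order.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
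\caption{Noises rescaled to unit variance (see~\cite[Sec.~2]{bobkov}; the Laplace density is not $C^1$).}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Noise & Orders with $J_K<\infty$ & $J_2$\\\hline
Gaussian & all $K$ & $2$\\
Gamma of shape $6$ & $K\le2$ & $24$\\
Laplace & $K=1$ & $\infty$\\
Density $\propto y^2e^{-y^2/2}$ & odd $K$ & $\infty$\\\hline
\end{tabular}
\end{table}

A designer who injects noise of a given large power should therefore minimize $J_K$. For $K=1$ the Gaussian is optimal, by the Cram\'er--Rao inequality. Bobkov~\cite[Thm.~1.2]{bobkov} extends this to all $K$ under the constraint $\E H_K(W)^2=K!$. Under a power constraint the answer is different.

\begin{theorem}\label{thm-noise}
Let $J_K^*=\inf\{J_K(W):\Var W=1\}$. Then $J_K^*<K!$ for every $K\ge2$, and $(J_K^*)^{1/(2K)}\to\pi$ as $K\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $g_0$ be the standard Gaussian density and $0<\delta\le\frac1{12}$. Since $H_4\ge-6$, the function $g_0(1+\delta H_4)\ge g_0/2$ is a density, and its variance is $1$. For $K\ge2$ we have $\int g_0H_K^2H_4=6K(K-1)K!$. So its Fisher information of order $K$ is
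\[
\int g_0\frac{(H_K+\delta H_{K+4})^2}{1+\delta H_4}=K!\bigl(1-6K(K-1)\delta\bigr)+O(\delta^2),
\]
which is less than $K!$ for small $\delta$.

For the limit we use Bohman's theorem~\cite{bohman} (see also~\cite{egr}): a probability law whose characteristic function vanishes outside $[-\omega,\omega]$ has second moment at least $\pi^2/\omega^2$. For $\omega=\pi$ this bound is attained by the density
\[
b(y)=\frac{4\cos^2(\pi y/2)}{\pi^2(1-y^2)^2}.
\]

Suppose that $J_K(W_K)\le\omega^{2K}$ for infinitely many $K$, with $W_K$ centered and of variance $1$. Since $\int|g^{(K)}|\le\sqrt{J_K}$, integration by parts gives $|\E e^{itW_K}|\le(\omega/|t|)^K$. The $W_K$ are tight. Any weak limit point has second moment at most $1$ and a characteristic function that vanishes for $|t|>\omega$. Bohman's theorem gives $\omega\ge\pi$.

Conversely, fix $0<\delta<1$ and let $g(y)=\frac12\bigl(b(y-\delta)+b(y+\delta)\bigr)$, a density of variance $1+\delta^2$. The two squared cosines add up to $1+\cos(\pi y)\cos(\pi\delta)$, so $g(y)\ge c_\delta/(1+y^4)$. The characteristic function $\hat g$ is $C^2$ and vanishes outside $[-\pi,\pi]$. By Plancherel's theorem, with constants independent of $K$,
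\begin{align*}
\int\frac{(g^{(K)})^2}{g}&\le\frac1{2\pi c_\delta}\int_{-\pi}^{\pi}\bigl(|t^K\hat g|^2+|(t^K\hat g)''|^2\bigr)\,dt\\
&\le C_\delta K^4\pi^{2K}.
\end{align*}
Rescaling to unit variance multiplies $J_K$ by $(1+\delta^2)^K$. Hence $\limsup(J_K^*)^{1/(2K)}\le\pi\sqrt{1+\delta^2}$, and we let $\delta\to0$.
\end{IEEEproof}

The factorial growth of the constant in~\eqref{eq-bool} under Gaussian noise can thus be avoided. A suitable noise of the same power reduces it to exponential growth in the number of shares.

\section{Conclusion}\label{sec-concl}

For a scalar sensitive variable with light enough tails, the high-noise leakage of a secret of order $K$ is governed by the product $V_KJ_K(W)$, whatever the noise. We determined exactly how light the tails must be for finite or arbitrary secrets, in Gaussian or arbitrary noise. We have not treated vector-valued leakage or the rate of convergence in~\eqref{eq-main}, for which~\cite{cnw,bbe} give results under their stronger hypotheses. The exact value of $J_K^*$ for fixed $K\ge2$ is also left open.

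\end{document}
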